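# On Auto-Encoder Signal Recovery Bounds: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

An auto-encoder can be read as a recovery algorithm: if data is generated linearly from a sparse signal, one pass through the encoder estimates that signal. Arpit, Zhou, Ngo, Napp and Govindaraju (2016) stated exponential bounds on the probability that this estimate is poor. In this paper we show that their main theorem, on continuous signals, is false as stated, even for an incoherent dictionary with unit rows. We give a short, self-contained proof of a corrected theorem under the same hypotheses. The corrected bound has no sum over hidden units and improves with sparsity. We also prove their original inequality above an explicit error threshold, which for sparse signals cannot in general be lowered by more than a constant factor. The same argument proves their binary bound for every tolerance $\delta\ge 1/2$, which is exactly the range where it always holds.

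## 1 Introduction

Recovering a sparse signal $\mathbf h$ from measurements $\mathbf x=\mathbf W^T\mathbf h$ usually means solving an optimization problem. Arpit et al. (2016) asked when the encoder of an auto-encoder (AE) with tied weights does the job in one step. Their main result, Theorem 2 of their paper, concerns continuous signals and ReLU units. Their Theorem 1 is its companion for binary signals and sigmoid units.

Our aim was a simpler proof of the main result at full strength. **No such proof exists, because the stated inequality is false.** For an explicit $128\times64$ dictionary and the signal distribution of their own experiments, it bounds by $10^{-7}$ a probability that exceeds $0.07$ (Theorem 4).

We therefore prove three things in its place:

- a corrected continuous bound, valid for every dictionary and every tolerance (Theorem 2);
- the original continuous bound, unchanged, above an explicit tolerance (Theorem 3);
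- the original binary bound, slightly strengthened, for all $\delta\ge1/2$ (Theorem 1).

All three follow from one lemma, which we prove in full.

## 2 Sparse Signal Recovery Perspective

Fix $\mathbf W\in\mathbb R^{m\times n}$ with rows $\mathbf W_i$. For an activation $s_e$ and a bias $\mathbf b$, the estimate and its error are
$$\hat{\mathbf h}=s_e(\mathbf W\mathbf x+\mathbf b),\qquad \mathcal E=\frac1m\|\hat{\mathbf h}-\mathbf h\|_1 .$$
We seek upper bounds on $\Pr(\mathcal E>\delta)$. With the biases chosen by Arpit et al., the error of each unit is controlled by a linear function of $\mathbf h-\mathbb E\mathbf h$. The work therefore lies in bounding the moment generating function of such a linear function.

The original proofs do this separately for binary and continuous signals, each time with three derivatives and a Taylor remainder. The continuous proof also isolates the atom at zero and splits into cases by the sign of each coefficient. Its error occurs in one of these cases. Our proof treats both kinds of signal and both signs together, and uses one first derivative.

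## 3 Data Generation Process

The data is $\mathbf x=\mathbf W^T\mathbf h$. In the noisy case it is $\mathbf x=\mathbf W^T\mathbf h+\mathbf e$, where $\mathbf e$ is integrable and independent of $\mathbf h$. We keep the signal model of Arpit et al.

**Assumption 1** *(Bounded Independent Non-negative Sparse, BINS).* The coordinates $h_j$ are independent. With probability $1-p_j$ we have $h_j=0$. Otherwise $h_j$ is drawn from an arbitrary distribution on $(0,l_j]$ with mean $\mu_j$.

Binary signals are the case $l_j=\mu_j=1$. Sparsity enters our bounds through
$$q_j=\frac{p_j\mu_j}{l_j},\qquad \kappa(q)=\frac{2(1-2q)}{\ln\frac{1-q}{q}},\qquad \mathbf D=\operatorname{diag}\big(l_j\sqrt{\kappa(q_j)}\big),$$
where $\kappa(1/2)=1$ and $\kappa(0)=\kappa(1)=0$. If $2q-1=\tanh u$, then $\kappa(q)=\tanh(u)/u$. Hence $0\le\kappa\le1$, and $\kappa$ increases on $[0,1/2]$.

We write $T(r,v)=e^{-2r^2/v}$ for $r\ge0$, and $T(r,v)=1$ for $r<0$. Throughout, such an exponential is read as $0$ when the denominator in its exponent vanishes.

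**Lemma 1.**

(a) Under Assumption 1, every $\mathbf w\in\mathbb R^m$ satisfies
$$\mathbb E\,e^{\mathbf w^T(\mathbf h-\mathbb E\mathbf h)}\le e^{\|\mathbf D\mathbf w\|_2^2/8}.$$

(b) If $v\ge0$ and $\mathbb E\,e^{tY}\le Ce^{t^2v/8}$ for all $t\ge0$, then $\Pr(Y>r)\le C\,T(r,v)$ for all real $r$.

Part (a) is the inequality of Kearns and Saul (1998), and part (b) is Chernoff's bound. All proofs, including these, are in the appendix.

## 4 Signal Recovery Analysis

### 4.1 Binary Sparse Signal Analysis

Let $s_e$ be the sigmoid $\sigma$. For $\delta\in(0,1)$ put
$$g_{ij}=\mathbf W_i^T\mathbf W_j,\qquad \delta'=\ln\frac{\delta}{1-\delta},\qquad \alpha_i=\delta'+p_ig_{ii},\qquad \beta_i=\delta'+(1-p_i)g_{ii}.$$
With $b_i=-\sum_jg_{ij}p_j$, Theorem 1 of Arpit et al. asserts that for all $\delta\in(0,1)$,
$$\Pr(\mathcal E>\delta)\le\sum_{i=1}^m\Big[(1-p_i)\,e^{-2\alpha_i^2/\sum_{j\ne i}g_{ij}^2}+p_i\,e^{-2\beta_i^2/\sum_{j\ne i}g_{ij}^2}\Big].\tag{1}$$

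**Theorem 1** *(Noiseless Binary Signal Recovery).* Let $\mathbf h$ be a binary BINS signal, let $\mathbf b$ be as above, and put $v_i=\sum_{j\ne i}\kappa(p_j)g_{ij}^2$. Then for all $\delta\in(0,1)$,
$$\Pr(\mathcal E>\delta)\le\sum_{i=1}^m\big[(1-p_i)\,T(\alpha_i,v_i)+p_i\,T(\beta_i,v_i)\big].\tag{2}$$
In particular, (1) holds whenever all $\alpha_i,\beta_i\ge0$, and hence for all $\delta\ge1/2$.

**Analysis:** Inequality (1) squares the margins $\alpha_i,\beta_i$ even when they are negative, and so it has a counterexample for every $\delta<1/2$. Take $m=2$, $n=1$, $\mathbf W=(\sqrt\epsilon,\sqrt\epsilon)^T$ and $p_1=p_2=1/2$. Both pre-activations lie in $[-\epsilon,\epsilon]$. For small $\epsilon$ we therefore always have $\mathcal E\ge\sigma(-\epsilon)>\delta$. Yet the right side of (1) is $2e^{-2(\delta'+\epsilon/2)^2/\epsilon^2}$, which tends to $0$ with $\epsilon$.

For the noisy case, write $\boldsymbol\eta=\mathbf W(\mathbf e-\mathbb E\mathbf e)$.

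**Proposition 1** *(Noisy Binary Signal Recovery).* Subtract $\mathbf W\mathbb E\mathbf e$ from the bias. Then (2) holds conditionally on $\mathbf e$, with $\alpha_i-\eta_i$ and $\beta_i+\eta_i$ in place of $\alpha_i$ and $\beta_i$.

### 4.2 Continuous Sparse Signal Recovery

Let $s_e$ be the ReLU, let $\mathbf A=(a_{ij})=\mathbf W\mathbf W^T-\mathbf I$, and let $\mathbf b=-\mathbf A\,\mathbb E\mathbf h$. Put
$$V_i=\sum_ja_{ij}^2l_j^2,\qquad S_i^\pm=\sum_j(1-p_j)(l_j-2p_j\mu_j)\max(0,\pm a_{ij}).$$
Theorem 2 of Arpit et al. asserts that for all $\delta\ge0$,
$$\Pr(\mathcal E>\delta)\le B(\delta):=\sum_{i=1}^m\Big[e^{-2(\delta+S_i^+)^2/V_i}+e^{-2(\delta+S_i^-)^2/V_i}\Big].\tag{3}$$

The shifts $S_i^\pm$ are the problem. They come from the claim, made for $a_{ij}<0$, that
$$\mathbb E\,e^{ta_{ij}(h_j-\mathbb Eh_j)}\le\exp\Big(\tfrac18t^2a_{ij}^2l_j^2-t|a_{ij}|(1-p_j)(l_j-2p_j\mu_j)\Big).$$
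For $p_j<1/2$ and small $t>0$ the right side is below $1$. By Jensen's inequality the left side is at least $1$.

Our replacement uses the largest squared row length and the spectral norm of $\mathbf A\mathbf D$:
$$K=\max_i\sum_j\kappa(q_j)\,a_{ij}^2l_j^2,\qquad \rho=\|\mathbf A\mathbf D\|_{2\to2}.$$

**Theorem 2** *(Noiseless Continuous Signal Recovery).* Let $\mathbf h$ be a BINS signal and $\hat{\mathbf h}=\operatorname{ReLU}(\mathbf W\mathbf x+\mathbf b)$ with $\mathbf b=-\mathbf A\,\mathbb E\mathbf h$. Then for all $\delta\ge0$,
$$\Pr(\mathcal E>\delta)\le 2\,e^{-2\delta^2/K}\tag{4}$$
and
$$\Pr(\mathcal E>\delta)\le 2^m e^{-2m\delta^2/\rho^2}.\tag{5}$$

**Analysis:** Deleting the shifts from (3) leaves $2\sum_ie^{-2\delta^2/V_i}$. This is the approximation from which Arpit et al. derive their conditions on $\mathbf W$. Since $K\le\max_iV_i$, bound (4) implies this shift-free bound, and even replaces the sum by its largest term.

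The qualitative conclusions survive. Unit rows make $a_{ii}=0$, and incoherence makes the other $a_{ij}$ small. Lowering any $q_j\le1/2$ lowers $\kappa(q_j)$, so sparsity acts through the denominator of the exponent.

> The mechanism $\hat{\mathbf h}=\operatorname{ReLU}\big(\mathbf W(\mathbf x-\mathbb E\mathbf x)+\mathbb E\mathbf h\big)$ has average error at most $\sqrt{(K/2)\ln(2/\gamma)}$ with probability at least $1-\gamma$, for every $\gamma\in(0,1)$.

**Proposition 2** *(Noisy Continuous Signal Recovery).* Subtract $\mathbf W\mathbb E\mathbf e$ from the bias. Then the right sides of (4) and (5) bound $\Pr\big(\mathcal E>\delta+\|\boldsymbol\eta\|_1/m\,\big|\,\mathbf e\big)$.

### 4.3 Validity of the Original Bound

Bound (5) gives back (3), shifts included, once the tolerance is large enough.

**Theorem 3** *(Original Bound Above a Threshold).* In the setting of Theorem 2, let $\kappa_*=\max_j\kappa(q_j)$. If $(1-\sqrt{\kappa_*})\,\delta\ge\rho$, then (3) holds.

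**Analysis:** If all $q_j\le0.01$, then $\kappa_*<4/9$, so $\delta\ge3\rho$ suffices. For fixed $\mathbf W$ and $l_j$, the threshold tends to $0$ with $\max_jp_j$. The convergence is only logarithmic, so (4) is the more useful statement at moderate sparsity.

> When all $q_j\le0.01$, the original bound holds for $\delta\ge3\rho$. By Theorem 5 below, it can fail for every $\delta\le\rho/25$, however sparse the signal is.

### 4.4 Connections with existing work

**Auto-Encoders:** The model, the biases and the reduction to centered linear forms are due to Arpit et al. (2016). Rangamani et al. (2017) and Nguyen et al. (2018) prove support recovery by one encoder layer under other sparse models. We know of no earlier correction of (1) or (3).

**Superposition:** The closest recent result is Theorem 1 of Ivanitskiy et al. (2026). It treats i.i.d. binary signals and a rescaled ReLU encoder with a different bias, using Bernstein's inequality and a union bound. At low coherence it has a better dependence on sparsity than our logarithmic one. It does not address (3).

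**Concentration Inequalities:** Quoting Hoeffding's (1963) inequality and taking a union bound gives (1) for $\delta\ge1/2$, and the shift-free form of (3). That route leaves the main estimate to a citation. In the continuous case it also keeps the sum over units and loses all dependence on sparsity.

Complete proofs of the Kearns–Saul inequality were given by Berend and Kontorovich (2013), Buldygin and Moskvichova (2013) and Schlemm (2014). The proof below combines Hoeffding's chord bound with the quadratic upper bound on $\ln\cosh$ of Jaakkola and Jordan (2000). Averaging by convexity in (4) is standard. Summing over sign vectors in (5) is the device behind the Bretagnolle–Huber–Carol inequality (see van der Vaart and Wellner, 1996). We claim none of these tools as new.

**Sparse Coding:** Unions of two orthonormal bases, which we use next, are standard incoherent dictionaries (Donoho and Huo, 2001).

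## 5 Verification on an Explicit Dictionary

We test (3) by direct calculation. Let $\mathbf Q=\frac12\mathbf J-\mathbf I$, where $\mathbf J$ is the $4\times4$ all-ones matrix. For $n=4^k$ and $m=2n$, put
$$\mathbf U=-\mathbf Q^{\otimes k},\qquad \mathbf W=\begin{pmatrix}\mathbf I\\ \mathbf U\end{pmatrix},\qquad\text{so that}\qquad \mathbf A=\begin{pmatrix}\mathbf 0&\mathbf U\\ \mathbf U&\mathbf 0\end{pmatrix}.$$
The matrix $\mathbf U$ is a classical regular Hadamard matrix, normalized. It is symmetric and orthogonal, with entries $\pm1/\sqrt n$ and row sums $-1$. Thus $\mathbf W$ has unit rows and coherence $1/\sqrt n$.

In each row of $\mathbf A$, the positive entries sum to $(\sqrt n-1)/2$ and the negative entries to $-(\sqrt n+1)/2$. Take $l_j=1$, $p_j=p\le1/2$ and $\mu_j=\mu$, and write $c=(1-p)(1-2p\mu)$. Then $b_i=p\mu$, $V_i=1$ and $S_i^\pm\ge c(\sqrt n-1)/2$. Consequently
$$B(\delta)\le4n\,e^{-c^2(\sqrt n-1)^2/2}\qquad\text{for all }\delta\ge0.\tag{6}$$

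### 5.1 Failure of the Original Bound

**Theorem 4** *(Counterexample).* Take $n=64$ and $p=0.02$, with non-zero values uniform on $(0,1]$. Then for every $0\le\delta<0.01$,
$$\Pr(\mathcal E>\delta)>0.07\qquad\text{while}\qquad B(\delta)<10^{-7}.$$

**Analysis:** Multiplying the signal and the $l_j$ by $\lambda>0$ multiplies $\mathcal E$ by $\lambda$ and leaves (6) valid. So (3) has a counterexample at every prescribed $\delta\ge0$.

### 5.2 Effect of Sparsity on the Threshold

**Theorem 5** *(Sharpness up to a Constant).* Fix $0<p\le0.01$, let all non-zero values equal $1$, and use the ReLU encoder. For all sufficiently large $k$, inequality (3) fails for every $0\le\delta\le\rho/25$.

## 6 Conclusion

The main recovery theorem of Arpit et al. cannot be proved as stated, but its message about incoherence, row length and sparsity is sound. One elementary lemma gives 1) their binary bound for all $\delta\ge1/2$; 2) a corrected continuous bound for all $\delta\ge0$; and 3) their original continuous bound above a threshold whose order is optimal in the worst case for sparse signals.

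## References

- D. Arpit, Y. Zhou, H. Q. Ngo, N. Napp and V. Govindaraju. On optimality conditions for auto-encoder signal recovery. arXiv:1605.07145, 2016.
- D. Berend and A. Kontorovich. On the concentration of the missing mass. *Electronic Communications in Probability*, 18(3), 2013.
- V. V. Buldygin and K. K. Moskvichova. The sub-Gaussian norm of a binary random variable. *Theory of Probability and Mathematical Statistics*, 86, 2013.
- D. L. Donoho and X. Huo. Uncertainty principles and ideal atomic decomposition. *IEEE Transactions on Information Theory*, 47(7), 2001.
- W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58, 1963.
- M. I. Ivanitskiy, J. Jasper, E. J. King and D. G. Mixon. Towards a mathematical theory of superposition. arXiv:2608.27540, 2026.
- T. S. Jaakkola and M. I. Jordan. Bayesian parameter estimation via variational methods. *Statistics and Computing*, 10, 2000.
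- M. Kearns and L. Saul. Large deviation methods for approximate probabilistic inference. In *UAI*, 1998.
- T. V. Nguyen, R. K. W. Wong and C. Hegde. Autoencoders learn generative linear models. arXiv:1806.00572, 2018.
- A. Rangamani, A. Mukherjee, A. Basu, T. Ganapathy, A. Arora, S. Chin and T. D. Tran. Sparse coding and autoencoders. arXiv:1708.03735, 2017.
- E. Schlemm. The Kearns–Saul inequality for Bernoulli and Poisson-binomial distributions. arXiv:1405.4496, 2014.
- A. W. van der Vaart and J. A. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

# Appendix: Proofs

**Lemma 1** *(Moment and Tail Bounds).*

*Proof.* (a) By independence, it suffices to show that a variable $X\in[0,1]$ with mean $q$ satisfies
$$\ln\mathbb E\,e^{2s(X-q)}\le\kappa(q)\,s^2/2\qquad\text{for all real }s,$$
and to apply this with $X=h_j/l_j$ and $2s=w_jl_j$. If $q\in\{0,1\}$, then $X$ is constant and the claim is trivial. Otherwise write $2q-1=\tanh u$, so that $q=e^u/(2\cosh u)$ and $\kappa:=\kappa(q)=\tanh(u)/u$, with $\kappa=1$ at $u=0$.

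The even function $\ln\cosh y-\kappa y^2/2$ has derivative $y\,(\tanh(y)/y-\kappa)$. The ratio $\tanh(y)/y$ decreases for $y>0$, since $\tanh$ is concave there and vanishes at $0$. So the function is largest at $y=\pm u$.

Convexity gives $e^{s(2X-1)}\le Xe^s+(1-X)e^{-s}$. Taking expectations and using the maximum just found,
$$\ln\mathbb E\,e^{s(2X-1)}\le\ln\frac{\cosh(u+s)}{\cosh u}\le\frac\kappa2\big((u+s)^2-u^2\big)=s(2q-1)+\frac{\kappa s^2}2 .$$
Subtracting $s(2q-1)$ proves the claim.

(b) Setting $t=0$ shows $C\ge1$, which settles $r<0$. For $r\ge0$ and $v>0$, Markov's inequality gives $\Pr(Y>r)\le Ce^{t^2v/8-tr}$, and we take $t=4r/v$. If $v=0$, letting $t\to\infty$ shows that $Y\le0$ almost surely. ∎

**Theorem 1** *(Noiseless Binary Signal Recovery).*

*Proof.* Unit $i$ has pre-activation $g_{ii}(h_i-p_i)+Y_i$, where $Y_i=\sum_{j\ne i}g_{ij}(h_j-p_j)$ is independent of $h_i$. Since $1-\sigma(y)=\sigma(-y)$ and $\sigma(\delta')=\delta$, the event $|\hat h_i-h_i|>\delta$ equals
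$$\{h_i=0,\ Y_i>\alpha_i\}\ \cup\ \{h_i=1,\ -Y_i>\beta_i\}.$$
By Lemma 1, $\Pr(\pm Y_i>r)\le T(r,v_i)$. If $\mathcal E>\delta$, some unit has error above $\delta$, so summing over $i$ gives (2). When all margins are non-negative, (1) follows because $v_i\le\sum_{j\ne i}g_{ij}^2$. ∎

**Proposition 1** *(Noisy Binary Signal Recovery).*

*Proof.* Conditioning on $\mathbf e$ leaves the law of $\mathbf h$ unchanged and replaces $Y_i$ by $Y_i+\eta_i$ in the two events above. ∎

**Theorem 2** *(Noiseless Continuous Signal Recovery).*

*Proof.* The pre-activation is $\mathbf h+\mathbf z$, where $\mathbf z=\mathbf A(\mathbf h-\mathbb E\mathbf h)$. The ReLU is 1-Lipschitz and fixes each $h_i\ge0$, so $\mathcal E\le\|\mathbf z\|_1/m$. For $t\ge0$, convexity and Lemma 1(a) give
$$\mathbb E\,e^{t\mathcal E}\le\frac1m\sum_i\mathbb E\big(e^{tz_i}+e^{-tz_i}\big)\le2\,e^{t^2K/8}.$$
Also $\|\mathbf z\|_1=\max_{\mathbf s\in\{\pm1\}^m}\mathbf s^T\mathbf z$, and $\|\mathbf D\mathbf A\mathbf s\|_2^2\le\rho^2m$ for each such $\mathbf s$. Hence
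$$\mathbb E\,e^{t\mathcal E}\le\sum_{\mathbf s}\mathbb E\,e^{t\,\mathbf s^T\mathbf z/m}\le2^me^{t^2\rho^2/(8m)}.$$
Lemma 1(b) turns these two estimates into (4) and (5). ∎

**Proposition 2** *(Noisy Continuous Signal Recovery).*

*Proof.* The pre-activation is now $\mathbf h+\mathbf z+\boldsymbol\eta$, so $\mathcal E-\|\boldsymbol\eta\|_1/m\le\|\mathbf z\|_1/m$. Since $\mathbf z$ is independent of $\mathbf e$, the preceding proof applies to the left side conditionally on $\mathbf e$. ∎

**Theorem 3** *(Original Bound Above a Threshold).*

*Proof.* If $\rho=0$, then $\Pr(\mathcal E>\delta)=0$ by (5). Otherwise put $r=\delta/\rho$. The hypothesis says $r\sqrt{\kappa_*}\le r-1$, so in particular $r\ge1$.

Choose $i$ with $V_i$ largest. Then $\rho^2\le\|\mathbf A\mathbf D\|_F^2\le m\kappa_*V_i$, so $V_i>0$ and
$$\delta=r\rho\le(r-1)\sqrt{mV_i}.$$
Since $|(1-p_j)(l_j-2p_j\mu_j)|\le l_j$, the Cauchy–Schwarz inequality gives
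$$|S_i^+|+|S_i^-|\le\sum_j|a_{ij}|\,l_j\le\sqrt{mV_i}.$$
One of the two shifts, call it $S$, therefore satisfies $|\delta+S|\le(r-\frac12)\sqrt{mV_i}$. Keeping only its term in $B(\delta)$,
$$B(\delta)\ge e^{-2m(r-1/2)^2}=e^{m(2r-1/2)}\,e^{-2mr^2}\ge2^me^{-2mr^2}.$$
By (5), this is at least $\Pr(\mathcal E>\delta)$. ∎

**Theorem 4** *(Counterexample).*

*Proof.* The signal is $\mathbf 0$ with probability $0.98^{128}>0.07$. In that case $\mathbf x=\mathbf 0$ and every $\hat h_i=b_i=0.01$, so $\mathcal E=0.01>\delta$. On the other hand $c=0.98^2$, and (6) gives $B(\delta)\le256\,e^{-22.5}<10^{-7}$. ∎

**Theorem 5** *(Sharpness up to a Constant).*

*Proof.* Let $L=\ln(1/p)>4.6$. Since $\mathbf A$ is orthogonal, $\rho^2=\kappa(p)$. From $-\ln(1-p)\le2p\le2pL$ we get $\ln\frac{1-p}p\ge(1-2p)L$, and so $\rho^2\le2/L$.

Let $N=4^d$ be the power of $4$ with $2.5L\le N<10L$. Then $16\le N<20/\rho^2$. For $k\ge d$, consider the single signal
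$$\mathbf h^*=(\mathbf y,\mathbf 0),\qquad \mathbf y=\mathbf f\otimes\mathbf 1,$$
where $\mathbf f$ is the first standard basis vector of $\mathbb R^N$ and $\mathbf 1\in\mathbb R^{n/N}$ is the all-ones vector.

Since $\mathbf Q$ fixes the all-ones vector, $\mathbf U\mathbf y=(-\mathbf Q^{\otimes d}\mathbf f)\otimes\mathbf 1$. Its positive entries sum to $\frac nN\cdot\frac{\sqrt N-1}2$. On the last $n$ coordinates, $\mathbf h^*$ vanishes and its estimate has entries $\max(0,(\mathbf U\mathbf y)_i+p)$. So when $\mathbf h=\mathbf h^*$,
$$\mathcal E\ge\frac{\sqrt N-1}{4N}\ge\frac3{16\sqrt N}>\frac{3\rho}{16\sqrt{20}}>\frac\rho{25}.$$

The signal $\mathbf h^*$ has $n/N$ non-zero entries. For every $0\le\delta\le\rho/25$ it follows that
$$\Pr(\mathcal E>\delta)\ge p^{n/N}(1-p)^{2n}\ge e^{-0.4n}\,0.99^{2n}\ge e^{-0.43n}.$$
Here $c\ge0.99\cdot0.98$, so (6) gives $B(\delta)\le4n\,e^{-0.47(\sqrt n-1)^2}$. This is smaller than $e^{-0.43n}$ for all large $n$. ∎
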